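# Choosing the Temperature Reveals the Bayes Error: An Exact Law at the Square Root of the Alphabet Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Khandale [1] showed that temperature scaling can move the soft-label proxy for the Bayes error to any value in $(0,\frac12)$. We show that a temperature under the analyst's control can instead make the true Bayes error polynomially cheaper to estimate. Each class is a black-box sampler on $K$ symbols that accepts a temperature and returns a symbol, but no probabilities. At temperature one, the binary Bayes error is known to require $\Theta(K/\log K)$ samples. With chosen temperatures, we prove that (i) the Bayes error of $J$ classes can be estimated consistently from $n$ samples if and only if $n/K^{1-1/J}\to\infty$, and (ii) just above the binary threshold $\sqrt K$, the minimax absolute error is
$$(1+o(1))\,\frac{\pi B}{4\log\log(n/\sqrt K)},$$
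where $B=0.2801\ldots$ is Bernstein's constant. This order of error persists up to $n=K^{1-\theta}$ for every $\theta>0$. Any temperature cap above $2$ suffices for the binary law, and no cap below $2$ does. All lower bounds allow adaptive temperatures.

## 1 Introduction

The Bayes error measures how much the classes of a task overlap, and so how much of a classifier's error no amount of training can remove. Ishida et al. [2] estimate it by averaging $\min\{z,1-z\}$ over soft labels $z$. This works when $z$ is the true posterior. Ushio et al. [3] use hard labels to repair the estimate under order-preserving distortions. Khandale [1] analyzes one such distortion, temperature scaling, and proves that the proxy sweeps all of $(0,\frac12)$ as the temperature varies.

In these works distortion is an obstacle. Yet temperature is often something the analyst can set. A generative model may conceal its logits and still let its user choose the sampling temperature. This raises a question that reverses the one in [1]: if a task looks different at every temperature, how much can be learned about its Bayes error by looking at several?

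We study this question for tasks given by class-conditional samplers. For two equally likely classes with distributions $p$ and $q$, the Bayes error is $\frac12\sum_x\min\{p(x),q(x)\}$. Sampling both classes at temperature $T$ divides the Bayes logit $\log(p/q)$ by $T$ and adds a constant, so the posterior undergoes the distortion of [1] with an offset.

Without control of the temperature the problem is settled. On $K$ symbols, small constant accuracy takes $\Theta(K/\log K)$ samples [5, 6], which is nearly the cost of learning $p$ and $q$. We show that temperature control removes this barrier, and we determine what replaces it.

**Contributions.**

- **A model-free identity** (Lemma 1) recovers $\sum_x p(x)^sq(x)^{1-s}$, and its multi-class analogue, from the probabilities that tempered samples coincide.
- **The exact threshold** (Theorem 1) for estimating the Bayes error of $J$ classes is $K^{1-1/J}$ samples. The upper bound covers the expectation of every continuous function of the posterior.
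- **An exact minimax law** (Theorem 2) holds for two classes. Accuracy $\varepsilon$ costs $\sqrt K\exp\exp((0.2200\ldots+o(1))/\varepsilon)$ samples on large alphabets, and the double exponential is unavoidable.
- **The limits of the gain** (Theorem 3, Proposition 2). The error remains of order $1/\log\log K$ for polynomial budgets between $\sqrt K$ and $K$, and the square-root threshold fails if temperatures are capped below $2$.

## 2 Setup

There are $J\ge2$ equally likely classes with unknown distributions $p_1,\dots,p_J$ on $[K]=\{1,\dots,K\}$. The posterior is $\eta_j(x)=p_j(x)/\sum_kp_k(x)$. With $X$ drawn from the mixture of the classes, the Bayes error is
$$\beta=\mathbb E\big[1-\max_j\eta_j(X)\big]=1-\frac1J\sum_x\max_jp_j(x).$$
When $J=2$ we write $p,q$ for $p_1,p_2$.

For an inverse temperature $a=1/T>0$, define
$$Z_p(a)=\sum_xp(x)^a,\qquad p^{(a)}(x)=\frac{p(x)^a}{Z_p(a)},\qquad \kappa_p(a)=\sum_xp^{(a)}(x)^2 .$$
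Thus $p^{(a)}$ is the softmax of the logits $\log p$ at temperature $T$, and $\kappa_p(a)$ is the probability that two draws from it *collide*.

A *query* names a class $j$ and a finite temperature $0<T\le T_{\max}$, where the cap $T_{\max}$ may be infinite. It returns one fresh draw from $p_j^{(1/T)}$. An estimator may be randomized and may choose each query from earlier answers. Its *transcript* is the list of queries and answers. The minimax risk with $n$ queries is
$$R_J(n,K)=\inf_{\hat\beta}\ \sup_{p_1,\dots,p_J}\mathbb E|\hat\beta-\beta| .$$
We allow zero probabilities. Excluding them changes nothing, because the risk of a fixed $[0,1]$-valued estimator is continuous in $(p_j)$.

*Bernstein's constant* is
$$B=\inf_g\ \sup_{u\in\mathbb R}\big||u|-g(u)\big|=0.280169\ldots,$$
where $g$ ranges over entire functions of exponential type at most one [21, 22]. Logarithms are natural. The parameters $J$ and $T_{\max}$ are fixed, and $C,c$ denote positive constants that depend only on fixed parameters.

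## 3 An exact law for temperature-controlled sampling

Appendix A contains the proofs. For $s_j>0$ with $\sum_js_j=1$, the *Hellinger transform* of the task is
$$H(s)=\sum_x\prod_jp_j(x)^{s_j}\in[0,1].$$

**Lemma 1 (Collision identity).** *If $X_j\sim p_j^{(s_j)}$ are independent, then*
$$H(s)=\mathbb P(X_1=\dots=X_J)\prod_jZ_{p_j}(s_j). \tag{1}$$
*Moreover, for every distribution $p$ and every $a>0$,*
$$\log Z_p(a)=\sum_{k\ge0}2^{-k-1}\big[a\log\kappa_p(2^k)-\log\kappa_p(2^ka)\big]. \tag{2}$$

Together these express $H$ through collision probabilities alone. Collisions appear long before individual probabilities can be estimated, which is the source of the saving.

**Proposition 1 (Estimating the transform).**

(a) *For $a\in(0,1]$, there is an estimator of $\log Z_p(a)$ that uses at most $4m$ queries at temperatures at most $1/a$ and has expected absolute error at most $C(\sqrt K/m)^{1/2}$.*

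(b) *Fix $\tau\in(0,1/J]$ and suppose all $s_j\ge\tau$. There is an estimator of $H(s)$ that uses at most $Cm$ queries at temperatures at most $1/\tau$ and has expected absolute error at most $C(K^{1-1/J}/m)^{\tau/2}$.*

**Theorem 1 (Threshold).** *Let $T_{\max}>J$ and $K\to\infty$. Then*
$$R_J(n,K)\to0\quad\text{if and only if}\quad n/K^{1-1/J}\to\infty .$$
*Moreover, for every continuous $\psi$ on the simplex and every $\varepsilon>0$, the quantity $\mathbb E\,\psi(\eta(X))$ can be estimated with expected error $\varepsilon$ from $O_{\psi,\varepsilon}(K^{1-1/J})$ queries.*

For two classes we can determine the error itself.

**Theorem 2 (Exact law).** *Let $T_{\max}>2$ and $n/\sqrt K\to\infty$. Then*
$$R_2(n,K)\le(1+o(1))\,\frac{\pi B}{4\log\log(n/\sqrt K)}. \tag{3}$$
*If also $K\to\infty$ and $n\le K^{1/2+o(1)}$, then (3) holds with equality.*

**Corollary 1 (Sample complexity).** *Let $T_{\max}>2$, and let $n^\star$ be the least $n$ with $R_2(n,K)\le\varepsilon$. Letting $K\to\infty$ and then $\varepsilon\to0$,*
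$$n^\star=\sqrt K\,\exp\exp\Big(\frac{\pi B/4+o(1)}{\varepsilon}\Big).$$

The shape of the law has a short explanation. The binary Hellinger transform is a Laplace transform of the distribution of the Bayes logit, and it is analytic in a strip of width one. Collisions measure it on the real axis with an error $\delta$ that is a power of $\sqrt K/n$. Analytic continuation along the strip carries this information to frequency $\Omega\approx\frac1\pi\log\log(1/\delta)$. Resolving the kink of $\min\{\eta,1-\eta\}$ with frequencies up to $\Omega$ leaves an error of $B/(4\Omega)$. The lower bound shows that no other use of temperatures does better.

**Theorem 3 (Persistence of the rate).** *Let $T_{\max}>2$ and fix $\theta\in(0,\frac12)$. If $n/\sqrt K\to\infty$ and $n\le K^{1-\theta}$, then*
$$R_2(n,K)=\Theta\Big(\frac1{\log\log(n/\sqrt K)}\Big).$$

**Proposition 2 (High temperatures are needed).** *Let $1\le T_{\max}<2$, and let $n\le K^\alpha$ for a fixed $\alpha<\frac12+\frac{2-T_{\max}}{16T_{\max}}$. Then $R_2(n,K)\to\frac14$ as $K\to\infty$. This is the risk of guessing without data.*

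## 4 Comparison with fixed-temperature sampling

**The saving extends to other quantities.** Identity (2) gives the Rényi entropies of order below one, and Shannon entropy is their limit.

**Corollary 2 (Entropy).** *If $T_{\max}>1$ and $K\ge2$, the Shannon entropy of $p$ can be estimated with expected error $\varepsilon\in(0,1)$ from $O(\sqrt K\,\varepsilon^{-4}\log^4K)$ queries.*

Table 1 collects the comparisons. Its third row follows from the first, because the total variation distance between $p$ and $q$ equals $1-2\beta$.

*Table 1: Samples needed at a small fixed accuracy.*

| Problem | Temperature one | Chosen temperatures |
|---|---|---|
| Binary Bayes error | $\Theta(K/\log K)$ [5, 6] | $\Theta(\sqrt K)$ |
| Bayes error of $J$ classes | $\Omega(K/\log K)$ | $\Theta(K^{1-1/J})$ |
| Testing whether $p=q$ | $\Theta(K^{2/3})$ [8, 9, 10] | $O(\sqrt K)$ |
| Shannon entropy | $\Theta(K/\log K)$ [5, 7] | $O(\sqrt K\log^4K)$ |

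**The temperature profile is also estimable.** The proxy of [1], applied to the true posterior at a given temperature, is the expectation of a continuous function of $\eta$. Theorem 1 therefore estimates it from $O(\sqrt K)$ symbols, although no soft label is ever observed.

## 5 Related work

The soft-label literature [1–4] assumes that a probability or score is reported for each instance. We assume only samples. Theisen et al. [20] vary the temperature of normalizing flows to create tasks with different Bayes errors, with full access to the model.

The closest results on sample complexity are those of Valiant and Valiant [5] and Jiao, Han and Weissman [6] on the $L_1$ distance, which use ordinary samples. Recent work on Rényi entropy [23] uses the same model. Conditional sampling [14] and access to probability values [15] are known to give large savings, but they let the analyst address particular symbols. A temperature treats all symbols alike. To our knowledge, the minimax cost of estimating the Bayes error under this access has not been determined before.

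Several of our tools are classical. Collision counting comes from Goldreich and Ron [11] and Batu et al. [8]. Treating frequent symbols separately, and using them as decoys in lower bounds, comes from [8, 9]. That the Hellinger transform determines a finite experiment is part of Le Cam's theory [12]. Telescoping along a cooling schedule is standard for partition functions [13], where the energy of each sample is observed. Identity (2) needs no energies.

The duality between approximation and moment matching is due to Lepski, Nemirovski and Spokoiny [16], and Cai and Low [17] obtained Bernstein's constant in a minimax risk. Polyanskiy, Suresh and Wu [18] use complex-analytic interpolation for minimax bounds. Trefethen [19] describes the loss of accuracy under analytic continuation along a strip.

## 6 Discussion and conclusion

A single unknown temperature makes the Bayes-error proxy uninformative. A range of chosen temperatures reduces the cost of the true binary Bayes error from $K/\log K$ samples to $\sqrt K$. The gain is large at coarse accuracy. It disappears at the level of polynomial exponents once the required error is $o(1/\log\log K)$.

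Our results are asymptotic, and we report no experiments. They concern a single softmax draw. Token-by-token decoding does not in general temper the distribution of whole sequences. We have not determined the leading constant for $n=K^\alpha$ with $\frac12<\alpha<1$, the exact threshold when $T_{\max}\le2$, or the rate for more than two classes.

## A Proofs

The lower bounds use Le Cam's two-point inequality in the following form. Suppose two priors give transcripts at total variation distance at most $\delta$. Suppose also that, with probability tending to one, their Bayes errors lie within $o(\Delta)$ of two values that are $\Delta$ apart. Then the risk is at least $(1-\delta-o(1))\Delta/2$.

### Proof of Lemma 1

Identity (1) follows from the definition of $p^{(a)}$. For (2), put $F=\log Z_p$, so that $\log\kappa_p(a)=F(2a)-2F(a)$. Telescoping gives
$$\sum_{k<N}2^{-k-1}\log\kappa_p(2^ka)=2^{-N}F(2^Na)-F(a)\longrightarrow a\log\max_xp(x)-F(a).$$
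At $a=1$ the limit is $\log\max_xp(x)$, since $F(1)=0$. Multiply this case by $a$ and subtract the general case. ∎

### Proof of Proposition 1

*Part (a).* Consider first one distribution on $[K]$, with collision probability $\kappa\ge1/K$, and a real budget $m>0$. Let $V$ be the fraction of colliding pairs among $\lfloor m\rfloor$ draws, with $V=0$ if $m<2$. Put $\hat\kappa=\max\{V,1/K\}$, $x=1/(m\sqrt\kappa)$ and $y=\sqrt K/m\ge x$. We claim that
$$\mathbb E|\log(\hat\kappa/\kappa)|\le C\sqrt y. \tag{4}$$
The negative part of the logarithm is always at most $\log(K\kappa)=2\log(y/x)\le4\sqrt{y/x}$.

If $x>\frac12$, this is at most $C\sqrt y$. The positive part has mean at most $\mathbb EV/\kappa\le1\le C\sqrt y$, so (4) holds.

If $x\le\frac12$, then $m\ge2$ and $V$ is unbiased. The sum of the cubed probabilities is at most $\kappa^{3/2}$, so the variance formula for U-statistics gives
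$$\mathbb E(V/\kappa-1)^2\le C\kappa^{-2}\big(\kappa/m^2+\kappa^{3/2}/m\big)\le Cx .$$
On $\{V\ge\kappa/2\}$ we have $|\log(\hat\kappa/\kappa)|\le2|V/\kappa-1|$, which contributes at most $C\sqrt x$. The complement has probability at most $Cx$ and contributes at most $Cx\sqrt{y/x}$. This proves (4).

Now estimate each of the two collision probabilities in the $k$th term of (2) with budget $m2^{-k}$. The total budget is at most $4m$. By (4), the expected error is at most $C\sum_k2^{-k}(2^k\sqrt K/m)^{1/2}\le C(\sqrt K/m)^{1/2}$.

*Part (b).* Let $N=\lceil K^{1-1/J}\rceil$. We may assume that $m$ is an integer with $m\ge JN$, since otherwise the bound is trivial. Draw $N$ samples from each class at temperature one, and let $S$ be the set of symbols seen. Split $H=H_S+H_{S^c}$ according to whether $x\in S$.

Estimate $H_S$ by substituting empirical distributions $\hat p_j$, each from $m$ fresh draws at temperature one. Replace the factors one at a time, and use $|v^s-w^s|\le|v-w|^s$ and Hölder's inequality. The error is at most
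$$\sum_j\Big(\sum_{x\in S}|\hat p_j(x)-p_j(x)|\Big)^{s_j}.$$
Given $S$, each inner sum has mean at most $\sqrt{|S|/m}$. The expected error is therefore at most $C(N/m)^{\tau/2}$.

For $H_{S^c}$, let $\hat f_j$ be the empirical distribution of $m$ fresh draws from $p_j^{(s_j)}$. With $Z_j=Z_{p_j}(s_j)$, put
$$V=\prod_jZ_j\sum_{x\notin S}\prod_j\hat f_j(x).$$
Given $S$, this is a $J$-sample U-statistic with mean $H_{S^c}$. Grouping pairs of tuples by the set $A$ of classes in which they share a draw gives
$$\operatorname{Var}(V\mid S)\le\sum_{\emptyset\ne A\subseteq[J]}m^{-|A|}\prod_{j\in A}Z_j\sum_{x\notin S}\prod_jp_j(x)^{s_j}\prod_{j\notin A}p_j(x)^{s_j}.$$

Fix $A$ and let $\sigma=\sum_{j\notin A}s_j$. Then $|A|+\sigma\le J$. Since $Z_j\le K^{1-s_j}$, we have $\prod_{j\in A}Z_j\le K^{|A|-1+\sigma}$. With $t=\max_jp_j(x)$, we also have
$$\mathbb P(x\notin S)\prod_{j\notin A}p_j(x)^{s_j}\le e^{-Nt}t^\sigma\le N^{-\sigma}.$$
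As $H\le1$, the term indexed by $A$ has mean at most
$$(N/m)^{|A|}\,(K/N)^{|A|+\sigma}/K\le N/m .$$

Finally, replace each $Z_j$ by the estimate from part (a), noting that $N\ge\sqrt K$. By Markov's inequality, outside an event of probability $C(N/m)^{1/4}$, both $|V-H_{S^c}|$ and the error in $\log\prod_jZ_j$ are at most $(N/m)^{1/4}$. Add the two estimates and clip to $[0,1]$. Since $\tau/2\le\frac14$, the claim follows. ∎

### Proof of Theorem 1

*Upper bound.* Fix $\tau\in(1/T_{\max},1/J)$. Consider the functions $\prod_{j\in A}\eta_j^{s_j}$ on the simplex, where $A\neq\emptyset$, $s_j\ge\tau$ and $\sum_{j\in A}s_j=1$. The expectation of such a function is $1/J$ times the Hellinger transform of the classes in $A$. It is known if $|A|=1$, and Proposition 1(b) estimates it otherwise.

These functions span a dense subspace of the continuous functions. To see this, let a signed measure $\nu$ annihilate all of them, and let $F_A$ be the open face on which exactly the coordinates in $A$ are positive. We show that $\nu$ vanishes on $F_A$ by downward induction on $|A|$.

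If $\nu$ vanishes on the larger faces, then $\int_{F_A}\prod_{j\in A}\eta_j^{s_j}\,d\nu=0$ for all admissible $s$. For $|A|=1$ this is the claim. Otherwise the integral is analytic on $\{\sum_{j\in A}s_j=1,\ \operatorname{Re}s_j>0\}$ and vanishes on a relatively open set of real points. It therefore vanishes identically. With $\operatorname{Re}s$ fixed, it is a Fourier transform in the log-ratios $\log(\eta_j/\eta_{j_0})$, which are coordinates on $F_A$. Uniqueness of Fourier transforms completes the induction.

By the Hahn–Banach theorem, $\psi$ is within $\varepsilon/2$ of a finite linear combination of these functions. The combination does not depend on $K$. Estimating its terms gives the stated query bound. The choice $\psi=1-\max_j\eta_j$ gives the Bayes error.

*Lower bound.* By monotonicity in $n$, it suffices to bound the risk away from zero when $n=\lfloor DK^{1-1/J}\rfloor$ for a fixed $D\ge1$. Independently for each symbol $x$, draw $A_x\subseteq[J]$ with
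$$\mathbb P(A_x=A)=2^{-J}\big(1+t(-1)^{|A|}\big).$$
Let $p_j$ be uniform on $\{x:j\in A_x\}$, and arbitrary in the negligible event that this set is empty. Each set has size $(\frac12+o(1))K$ in probability, so
$$\beta\to1-\tfrac2J\big(1-2^{-J}(1+t)\big).$$

Temperature does not change a uniform distribution. Suppose we observe, for each $x$ and $j$, an independent Poisson count of mean $\lambda\mathbf 1\{j\in A_x\}$, where $\lambda=4n/K$. With probability tending to one, these counts supply $n$ independent draws from every class, enough to simulate any estimator.

The law of one symbol's counts differs from its law at $t=0$ by the signed measure $t\big(\frac12(\delta_0-\mathrm{Poi}(\lambda))\big)^{\otimes J}$. Its norm is at most $t\lambda^J$. The total variation distance over all symbols is thus at most $Kt\lambda^J\le t(4D)^J$. Comparing $t=0$ with $t=\frac12(4D)^{-J}$ gives a positive constant lower bound. ∎

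### Three auxiliary lemmas

Write $f(u)=e^{-|u|/2}$, so that $\min\{p,q\}=\sqrt{pq}\,f(\log(p/q))$ for $p,q>0$. Let $\mathcal B_\Omega$ be the space of real functions $g(u)=\int_{-\Omega}^\Omega\hat g(\omega)e^{i\omega u}d\omega$ with $\hat g$ integrable.

**Lemma 2 (Approximating the kink).** *As $\Omega\to\infty$, the uniform distance from $f$ to $\mathcal B_\Omega$ is $B/(2\Omega)+O(\Omega^{-2})$. An error of this size is achieved with $\|\hat g\|_1\le C\Omega^2$.*

*Proof.* Fix an even Schwartz function $k$ of integral one whose Fourier transform is supported in $[-1,1]$. Put $k_\Omega(u)=\Omega k(\Omega u)$. If $h'$ is Lipschitz, then $h*k_\Omega$ is entire of type at most $\Omega$, and Taylor's formula gives
$$\|h-h*k_\Omega\|_\infty\le C\operatorname{Lip}(h')\,\Omega^{-2}. \tag{5}$$
Apply this to $h=f+|u|/2$. By scaling, the distance from $|u|$ to the entire functions of type at most $\Omega$ is $B/\Omega$. The distance from $f$ to that class is therefore $B/(2\Omega)+O(\Omega^{-2})$. The class contains $\mathcal B_\Omega$, which gives the lower bound.

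For the upper bound, take a real $g_0$ of type at most $\Omega-1$ with $\|f-g_0\|_\infty\le B/(2\Omega)+O(\Omega^{-2})$. Let $g=g_0P$, where $P(u)=(\sin(u/\Omega)/(u/\Omega))^2$. Since $0\le P\le1$ and $\|f(1-P)\|_\infty=O(\Omega^{-2})$, the error bound is preserved. The function $g$ is bounded, has type at most $\Omega$, and satisfies $\|g\|_1\le C\Omega$. By the Paley–Wiener theorem, $\hat g$ is supported in $[-\Omega,\Omega]$, and it is bounded by $C\Omega$. ∎

**Lemma 3 (Two logit distributions).** *Fix $\frac12\le r<R$. For all large $L$ there are symmetric probability measures $\lambda_0,\lambda_1$ on $[-U,U]$, where $U=6L/(R-r)$, such that as $L\to\infty$:*

1. *$\big|\int e^{su}\,d(\lambda_0-\lambda_1)\big|\le e^{-L}$ for all $s\in[-r,r]$;*
2. *$\int|e^{u/2}-1|\,d\lambda_i\to0$ for $i=0,1$;*
3. *$\int f\,d(\lambda_0-\lambda_1)\ge(1-o(1))\,\dfrac{\pi B}{2R\log L}$.*

*Proof.* Put $d=(R-r)/3$, $r_1=r+d$ and $R_1=r+2d$. Define
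$$\Omega=\frac{2R}\pi\log L,\qquad \Omega_1=\frac{R+R_1}\pi\log L<\Omega .$$

*A measure without low frequencies.* By Lemma 2 and the Hahn–Banach theorem in $C_0(\mathbb R)$, some signed measure $\nu_0$ with $\|\nu_0\|\le1$ annihilates $\mathcal B_\Omega$ and satisfies $\int f\,d\nu_0=B/(2\Omega)+O(\Omega^{-2})$. We may symmetrize it. Its Fourier transform vanishes on $[-\Omega,\Omega]$.

Let $\varphi(u)=e^{-\sqrt\Omega\,u^2}$ and $\nu_1=\varphi\nu_0$. The function $f(1-\varphi)$ is integrable, and its derivative has Lipschitz constant $O(\sqrt\Omega)$. By (5), it is within $O(\Omega^{-3/2})$ of $\mathcal B_\Omega$. Hence
$$\int f\,d\nu_1=(1+o(1))\,B/(2\Omega).$$

Let $G_1(s)=\int e^{su}d\nu_1$, an entire function. For $|x|\le R$, the shifted Gaussian $e^{xu}\varphi(u)$ has Fourier transform bounded by $C\Omega^{-1/4}e^{-\omega^2/(4\sqrt\Omega)}$. The function $y\mapsto G_1(x+iy)$ is the convolution of this transform with that of $\nu_0$. Thus, for $|x|\le R$,
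$$|G_1(x+iy)|\le C\ \text{ for all }y,\qquad |G_1(x+iy)|\le Ce^{-c\,\Omega^{3/2}}\ \text{ for }|y|\le\Omega_1. \tag{6}$$

*Suppressing the real moments.* Define
$$W(s)=\exp\Big(-\frac{2L}{\cos(\pi s/(2R_1))}\Big).$$
For $s=x+iy$ with $|x|\le r_1$, the cosine has real part at least $c\,e^{\pi|y|/(2R_1)}$. Consequently $|W|\le1$ and $|W-1|\le CLe^{-\pi|y|/(2R_1)}$ there. For real $s$ in this range, $W(s)\le e^{-2L}$.

Let $Q=(W-1)G_1$. Splitting the integral at $|y|=\Omega_1$ and using (6), we get, uniformly in $|x|\le r_1$,
$$\int|Q(x+iy)|\,dy\le C\Omega e^{-c\,\Omega^{3/2}}+CL^{1-(R+R_1)/(2R_1)}\le CL^{-c}.$$
Define the real even function $h(u)=\frac1{2\pi}\int Q(iy)e^{-iyu}dy$. Shifting the contour to $\operatorname{Re}s=\pm r_1$ gives $|h(u)|\le CL^{-c}e^{-r_1|u|}$. Fourier inversion and analytic continuation give $\int e^{su}h(u)\,du=Q(s)$ for $|\operatorname{Re}s|<r_1$.

The measure $\nu_2=\nu_1+h\,du$ therefore has transform $WG_1$, which is $O(e^{-2L})$ on $[-r,r]$. It also satisfies $\int e^{r_1|u|}d|\nu_2|\le C$.

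*Normalizing.* Restrict $\nu_2$ to $[-U,U]$. This changes its transform on $[-r,r]$ by $O(e^{-dU})=O(e^{-2L})$. Then add an atom of size $O(e^{-2L})$ at zero so that the total mass vanishes, and call the result $\nu$. Since $L^{-c}=o(1/\Omega)$, $r_1>\frac12$ and $\sup_u|e^{u/2}-1|\varphi(u)\to0$, we have
$$\|\nu\|\le1+o(1),\qquad \int f\,d\nu=(1+o(1))\frac B{2\Omega},\qquad \int|e^{u/2}-1|\,d|\nu|\to0 .$$
The positive and negative parts of $2\nu/\max\{1,\|\nu\|\}$ have equal mass, at most one. Complete them to probability measures $\lambda_0,\lambda_1$ by adding the same atom at zero. All three properties follow. ∎

**Lemma 4 (Pairwise collisions carry the information).** *Consider two binary tasks on $[K]$ in which every allowed query returns each symbol with probability at most $\mu$, where $n\mu\le\frac12$. For queries $\alpha,\alpha'$, let $\kappa_i(\alpha,\alpha')$ be the probability that their answers coincide in task $i\in\{0,1\}$. Put*
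$$\chi=\sup_{\alpha,\alpha'}\frac{(\kappa_0(\alpha,\alpha')-\kappa_1(\alpha,\alpha'))^2}{\kappa_1(\alpha,\alpha')}.$$
*If the symbols are relabeled uniformly at random, the transcripts of any $n$-query estimator on the two tasks are within total variation distance $Cn^3\mu^2+n\sqrt\chi$.*

*Proof.* Fix the estimator's internal randomness. Call an earlier answer a *singleton* if its label has appeared exactly once. The *ideal oracle* for task $i$ answers query $\alpha_t$ as follows. For each singleton, obtained at some step $k$, it repeats that label with probability $\kappa_i(\alpha_k,\alpha_t)$. With the remaining probability it returns a uniformly random unused label.

We first compare the real and ideal oracles for one task. Write $P_k$ for the distribution of the underlying symbol under query $\alpha_k$. Queries depend only on visible labels. Hence, given the transcript, the underlying symbols have probability proportional to $\prod_kP_k(x_k)$ on the sequences with the observed pattern of equalities.

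Condition further on all underlying symbols except that of a singleton $k$, and let $F$ be the set they form. The next answer repeats this singleton with probability
$$\frac{\sum_{x\notin F}P_k(x)P_t(x)}{1-P_k(F)}=\kappa_i(\alpha_k,\alpha_t)+O(n\mu^2).$$
The same estimate holds after averaging over the extra conditioning. The expected number of labels that have already been repeated is at most $n^2\mu$, and each is hit again with probability at most $\mu$. New labels are uniform for both oracles. The expected one-step distance is therefore $O(n^2\mu^2)$, and the total over $n$ steps is $O(n^3\mu^2)$.

Now compare the two ideal oracles at a common history. Let $\kappa_{1k}=\kappa_1(\alpha_k,\alpha_t)$ and $\Delta_k=\kappa_0(\alpha_k,\alpha_t)-\kappa_{1k}$. By Cauchy–Schwarz and $\sum_k\kappa_{1k}\le\frac12$, their one-step $\chi^2$ divergence is
$$\sum_k\frac{\Delta_k^2}{\kappa_{1k}}+\frac{(\sum_k\Delta_k)^2}{1-\sum_k\kappa_{1k}}\le2\sum_k\frac{\Delta_k^2}{\kappa_{1k}}\le2(t-1)\chi .$$
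The chain rule bounds the Kullback–Leibler divergence by $n^2\chi$. Pinsker's inequality completes the proof. ∎

### Proof of Theorem 2: upper bound

Let
$$\lambda=\frac12\sum_{x:\,p(x)q(x)>0}\sqrt{p(x)q(x)}\ \delta_{\log(p(x)/q(x))}.$$
Then $\beta=\int f\,d\lambda$ and $\int e^{\pm u/2}d\lambda\le\frac12$. For $|s|<\frac12$ we have $\int e^{su}d\lambda=\frac12H(\frac12+s,\frac12-s)$.

*The estimator.* Fix $\tau\in(1/T_{\max},\frac12)$. Put $r=\frac12-\tau$, $\gamma=\tau/16$ and $\xi=n/\sqrt K$. Divide the queries equally among $\lceil\xi^\gamma\rceil$ equally spaced points of $[-r,r]$. Proposition 1(b) estimates $\int e^{su}d\lambda$ at each point with expected error at most $C\xi^{-(1-\gamma)\tau/2}\le C\xi^{-4\gamma}$. Outside an event of probability $C\xi^{-2\gamma}$, all errors are at most $\xi^{-\gamma}$.

Call a positive measure $\lambda'$ *feasible* if $\int e^{\pm u/2}d\lambda'\le\frac12$ and its transform is within $\xi^{-\gamma}$ of every estimate. Output the midpoint of the range of $\int f\,d\lambda'$ over feasible measures, or zero if there are none. On the good event, $\lambda$ is feasible.

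*The length of the range.* Let $\nu$ be the difference of two feasible measures, and let $G(s)=\int e^{su}d\nu$. By Hölder's inequality, $\|\nu\|\le1$, and $G$ is analytic and bounded by one on the strip $|\operatorname{Re}s|<\frac12$. Cauchy's estimate makes $G$ Lipschitz on $[-r,r]$. Hence $|G|\le e^{-L}$ on that whole segment, with $L=\gamma\log\xi-O(1)$.

The map $z=\tan(\pi s/2)$ sends the strip onto the unit disc and the segment onto a fixed real segment. The two-constants theorem in the slit disc gives $|G|\le e^{-cL}$ on $|z|\le\frac12$. Hadamard's three-circles theorem then gives $|G|\le e^{-cL(1-|z|)}$ throughout the disc. At $s=i\omega$ we have $1-|z|=1-\tanh(\pi|\omega|/2)\ge e^{-\pi|\omega|}$. Thus
$$|G(i\omega)|\le\exp\big(-cLe^{-\pi|\omega|}\big).$$

Take $\Omega=(\log L-2\log\log L)/\pi$, and let $g$ be given by Lemma 2. Then
$$\Big|\int f\,d\nu\Big|\le\|f-g\|_\infty+\|\hat g\|_1\sup_{|\omega|\le\Omega}|G(i\omega)|\le\frac B{2\Omega}+O(\Omega^{-2})+C\Omega^2e^{-c\log^2L}.$$
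On the good event the midpoint errs by at most half of this. Since $\Omega\sim\frac1\pi\log\log\xi$ and the bad event contributes $O(\xi^{-2\gamma})$, we obtain (3), uniformly in $K$. ∎

### Proof of Theorem 2: lower bound

We allow all temperatures. Put $\ell=\log(n/\sqrt K)$, so that $\ell\to\infty$ and $\ell=o(\log K)$. Fix $\tau\in(0,1)$ and apply Lemma 3 with $L=2\ell$, $r=(1+\tau)/2$ and $R=\frac12+\tau$. Set
$$M=K/4,\qquad D=\tfrac2\tau(U+2+4\ell)=O(\ell).$$

*The two tasks.* Each symbol has a pair of weights $(w,w')$, which we normalize to obtain $p$ and $q$. We first describe task $i\in\{0,1\}$ by a measure $\Lambda_i$ that counts symbols with given weights. Let $u\sim\lambda_i$, let $v$ be independent and uniform on $[0,1]$, and let $m_i$ be the law of $v+u/2$. By symmetry, $m_i$ is also the law of $v-u/2$. The measure $\Lambda_i$ has three parts.

- *Signal:* $M$ times the law of $(e^{v+u/2},e^{v-u/2})$.
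- *Padding:* the images of $M(m_{1-i}-m_i)_+$ under $t\mapsto(e^t,0)$ and under $t\mapsto(0,e^t)$.
- *Decoys:* mass $Ke^{-D-\ell}$ at $(e^D,e^D)$.

The total mass is at most $K$ for large $K$, and no weight exceeds $e^D$. The padding makes the marginals on positive weights agree. Hence
$$Z(a)=\int w^a\,d\Lambda_i=\int w'^{\,a}\,d\Lambda_i$$
does not depend on $i$. The padding also carries negligible weight, because property 2 gives
$$\int e^t\,d|m_0-m_1|\le(1+e)\sum_i\int|e^{u/2}-1|\,d\lambda_i\to0 .$$
Here we compared each uniform law on $[u/2,1+u/2]$ with the uniform law on $[0,1]$. The decoys carry weight $Ke^{-\ell}=o(K)$, so $Z(1)=(1+o(1))(e-1)M$.

By property 3, the values $\beta_i=\frac1{2Z(1)}\int\min\{w,w'\}\,d\Lambda_i$ satisfy
$$\beta_0-\beta_1=\frac{(e-1)M}{2Z(1)}\int f\,d(\lambda_0-\lambda_1)\ge(1-o(1))\frac{\pi B}{2(1+2\tau)\log\ell}. \tag{7}$$

*Collision probabilities.* Collisions within one class have equal probabilities in the two tasks. Across classes, at inverse temperatures $a$ and $b$,
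$$\kappa_i=\frac{Z_i(a,b)}{Z(a)Z(b)},\qquad Z_i(a,b)=\int w^aw'^{\,b}\,d\Lambda_i .$$
Put $\rho=a+b$ and $s=(a-b)/2$. Jensen's inequality for the signal part gives $Z(a),Z(b),Z_i(a,b)\ge M$. Also,
$$Z_0(a,b)-Z_1(a,b)=M\,\mathbb E[e^{\rho v}]\int e^{su}\,d(\lambda_0-\lambda_1).$$
It follows that
$$\frac{(\kappa_0-\kappa_1)^2}{\kappa_1}\le\frac{e^{2\rho}\big(\int e^{su}\,d(\lambda_0-\lambda_1)\big)^2}{Z_1(a,b)}. \tag{8}$$

If $\rho\le1+\tau$, then $|s|\le r$. Property 1 bounds (8) by $Ce^{-4\ell}/K$.

If $\rho>1+\tau$, the numerator in (8) is at most $e^{\rho(U+2)}$. The decoys give $Z_1(a,b)\ge Ke^{(\rho-1)D-\ell}$. Since $\rho-1\ge\rho\tau/2$, we have $(\rho-1)D\ge\rho(U+2)+4\ell$, so (8) is at most $e^{-3\ell}/K$.

As $n^2=Ke^{2\ell}$, the two cases give $n^2\chi\le Ce^{-\ell}\to0$.

*Passing to finite alphabets.* Divide all weights by $e^D$, so that they lie in $[0,1]$. This changes no probability. Draw $\lfloor\|\Lambda_i\|\rfloor$ independent points from $\Lambda_i/\|\Lambda_i\|$. Quadrants $\{w>t,\,w'>t'\}$ form a Vapnik–Chervonenkis class. So for some realization, the counting measure differs from $\Lambda_i$ by $O(\sqrt K)$ on every quadrant. Use these points as the symbols of task $i$, and give the remaining symbols zero weight.

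Each of $w^a$, $w'^{\,b}$, $w^aw'^{\,b}$ and $\min\{w,w'\}$ is an average of quadrant indicators. Its integral therefore changes by $O(\sqrt K)$, uniformly in $a$ and $b$. Because of the decoys, each of these integrals lies between $Ke^{-D-\ell}=K^{1-o(1)}$ and $K$.

Thus all collision probabilities are $K^{-1+o(1)}$ and change by at most $K^{-3/2+o(1)}$, so $n\sqrt\chi\to0$ still holds. The Bayes errors differ from $\beta_i$ by at most $K^{-1/2+o(1)}$, so (7) still holds. Every symbol has probability at most $\mu=K^{-1+o(1)}$ at every temperature, so $n^3\mu^2\to0$.

By Lemma 4, the transcripts are at distance $o(1)$. The risk is therefore at least $(1-o(1))$ times half the gap (7). Letting $\tau\to0$ completes the proof. ∎

### Proof of Corollary 1

The upper bound follows from (3), which is uniform in $K$. If the lower bound failed, there would be $\gamma\in(0,1)$ and $\varepsilon_k\to0$ such that, for each $k$, the budget
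$$n=\Big\lfloor\sqrt K\exp\exp\big((1-\gamma)\pi B/(4\varepsilon_k)\big)\Big\rfloor$$
achieves risk $\varepsilon_k$ for arbitrarily large $K$. Choose $K=K_k$ growing fast enough that $n\le K^{1/2+o(1)}$. Theorem 2 then gives risk $(1+o(1))\varepsilon_k/(1-\gamma)$, a contradiction. ∎

### Proof of Theorem 3

The upper bound is (3). For the lower bound, pass to a subsequence along which $\log(n/\sqrt K)/\log K$ converges. If the limit is zero, Theorem 2 applies. Otherwise $\log\log(n/\sqrt K)\sim\log\log K$, and it suffices to prove $R_2\ge c/\log\log K$ with all temperatures allowed.

*The priors.* Put $k=\lceil4/\theta\rceil$. Apply Lemma 3 with $L=2\log K$, $r=3k$ and $R=r+144/\theta$, so that $e^{3U}=K^{\theta/4}$. Give one special symbol weight $K$ in both classes. Give every other symbol $x$ the weights $(e^{u_x/2},e^{-u_x/2})$, where the $u_x$ are independent with law $\lambda_i$.

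Chebyshev's inequality, symmetry and property 1 show that under prior $i$,
$$\beta=\frac{1+\int f\,d\lambda_i}{2\big(1+\int e^{u/2}\,d\lambda_0\big)}+O_{\mathbb P}(K^{-1/3}).$$
By properties 2 and 3, the two central values differ by at least $c/\log\log K$. It remains to show that the transcripts are at distance $o(1)$.

*A more informative oracle.* A query with inverse temperature $a>3$ misses the special symbol with probability at most $K^{1-a}e^{aU/2}\le K^{-3/2}$. At a total cost of $o(1)$, we may answer all such queries with the special symbol.

For every other query $j$, let $s_j=\pm a_j/2$ according to its class, so that $|s_j|\le\frac32$. Append to the transcript an independent exponential time $t_j$ whose rate is the normalizer $K^{a_j}+\sum_xe^{s_ju_x}$. This can only increase the distance between transcripts. It also cancels the normalizer from the likelihood. Up to a factor common to both priors, the likelihood becomes
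$$\prod_x\int e^{S_xu-E(u)}\,d\lambda_i(u),\qquad E(u)=\sum_jt_je^{s_ju}. \tag{9}$$
Here $x$ ranges over ordinary symbols, and $S_x$ is the sum of $s_j$ over the queries that returned $x$.

*Typical transcripts.* Every normalizer is at least $Ke^{-3U/2}$. By Markov's inequality, $\sum_jt_j\le K^{-\theta/2}e^{-3U/2}$ except with probability $K^{-\theta/4}$. On that event $0\le E\le K^{-\theta/2}$ on $[-U,U]$.

Each query returns a given ordinary symbol with probability at most $e^{3U}/K$. The probability that some ordinary symbol appears $k$ or more times is therefore at most $K(ne^{3U}/K)^k\le K^{-2}$. Outside this event, $|S_x|\le3k/2$ for all $x$.

*Comparing the likelihoods.* Fix a transcript with both properties, and put $I_i=\int e^{S_xu}d\lambda_i$. By symmetry $I_i\ge1$, and property 1 gives $|I_0-I_1|\le K^{-2}$. The factor of $x$ in (9) is at least $I_i/e$.

Expand $e^{-E}$ through degree $k-1$. The remainder contributes at most $K^{-\theta k/2}I_i\le K^{-2}I_i$. The Taylor polynomial times $e^{S_xu}$ is a combination of functions $e^{su}$ with $|s|\le3k$, and its coefficients have absolute sum at most $\exp(\sum_jt_j)\le e$. By property 1, its two integrals differ by at most $eK^{-2}$.

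Each factor in (9) thus has ratio $1+O(K^{-2})$ between the two priors, and the full likelihood ratio is $1+O(1/K)$. Typical transcripts have probability $1-o(1)$, so the total variation distance is $o(1)$. ∎

### Proof of Proposition 2

Let $M=\lfloor K/4\rfloor$. In both tasks, the classes share $N=\lfloor K^{7/8}/\log K\rfloor$ decoys of weight $K^{1/8}$. Each class also has $M$ symbols of weight one. These are shared in task $0$ and disjoint in task $1$. The Bayes errors are $\frac12$ and $o(1)$.

Only collisions across classes differ between the tasks. Every normalizer is at least $M$, and any two allowed inverse temperatures satisfy $a+b\ge2/T_{\max}$. Hence
$$\chi\le\frac1{NK^{1/(4T_{\max})}}=K^{-1-(2-T_{\max})/(8T_{\max})+o(1)}.$$
The hypothesis on $\alpha$ gives $n^2\chi\to0$. We may take $\mu=1/N$, and $n^3\mu^2\to0$ because $\alpha<\frac9{16}$. Lemma 4 gives risk at least $\frac14-o(1)$. The constant estimate $\frac14$ has risk at most $\frac14$. ∎

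### Proof of Corollary 2

Let $F=\log Z_p$. Then $F(1)=0$, and $-F'(1)$ is the entropy of $p$. For $a\in[\frac12,1]$,
$$0\le F''(a)=a^{-2}\operatorname{Var}_{X\sim p^{(a)}}\big(\log p^{(a)}(X)\big)\le C\log^2K,$$
because $\mathbb P(-\log p^{(a)}(X)>\log K+t)\le e^{-t}$.

Take $h=c\,\varepsilon/\log^2K$ with $c$ small. Then $1/(1-h)\le T_{\max}$, and $F(1-h)/h$ is within $\varepsilon/2$ of the entropy. Proposition 1(a) estimates $F(1-h)$ with expected error $\varepsilon h/2$ from $O(\sqrt K/(\varepsilon h)^2)=O(\sqrt K\,\varepsilon^{-4}\log^4K)$ queries. ∎
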